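\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\numberwithin{equation}{section}

\begin{document}

\title[Incompleteness of Robust Controllers on Simplices]
{Under Persistent Disturbances, Controllers on Simplices\\ are Incomplete in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way of steering a constrained system to a target is to triangulate the state space and to design on each simplex a feedback that drives the state through chosen facets. In this paper, we determine whether this method is complete for systems subject to a persistent bounded disturbance. In every dimension $n\ge 3$, it is not. We give a reach-avoid problem with polyhedral constraints for $\dot x=u+w$ which is won with a positive margin by constant inputs and one switch, but which the method solves on no triangulation, even with arbitrary continuous feedbacks on the simplices. The obstruction is topological and survives small perturbations of the dynamics. We also prove two positive results, for Lipschitz control-affine systems with an additive disturbance in a compact convex set and with polyhedral constraints and targets. In the plane, every reach-avoid problem that can be won in bounded time with a positive margin is solved on some triangulation. In every dimension, every such problem is solved if the simplices are replaced by convex polytopes, not required to meet face to face.
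\end{abstract}

\maketitle

\section{Introduction}

Control to a facet reduces a continuous synthesis problem to a search in a finite graph. The state space is divided into simplices or polytopes, a feedback on each cell blocks some facets and forces the state out through the others, and the cells are chained toward the target~\cite{HS04,HCS06,RB06,KB08}. Girard and Martin~\cite{GM} extended the method on simplices to disturbances ranging in an arbitrary compact convex set, and applied it to nonlinear systems through hybridization~\cite{ADG07}. They distinguish two reasons why their algorithm may miss an existing controller. One is the approximation error, which decreases with the size of the simplices. The other is the simplex-by-simplex design itself. Their work leaves open whether this second loss can always be removed by a good choice of the triangulation.

Earlier results suggest that it can. Without disturbances, there are obstructions to affine feedback on a fixed simplex~\cite{MOB16}, but for several classes of affine systems a suitable subdivision recovers what open-loop controls achieve~\cite{LB09,BG14}. For discrete-time and sampled systems, finite abstractions are complete up to an arbitrarily small robustness margin~\cite{Liu18,Liu19,LL18}. These abstractions record where the state is after a time step, rather than which facet it crosses, so their completeness does not decide the question.

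In this paper, we answer the question for systems with a persistent disturbance, that is, one which does not shrink when the cells are refined. It may be a physical disturbance, or the error set of a model that is kept fixed. We consider Lipschitz control-affine systems and polyhedral reach-avoid problems that can be won in bounded time with a positive margin.

Our main result is negative. For every $n\ge3$, there is such a problem for $\dot x=u+w$ in $\R^n$ which the method cannot solve on any triangulation (Theorem~\ref{th:main}). The number, size and shape of the simplices are unrestricted. They need not meet face to face, and the local feedbacks may be arbitrary continuous maps. In the example, the disturbance is almost as strong as the input, so that only $n+1$ kinds of input are useful. A fixed point argument forces all of them to be used around one point, and the geometry of a simplex forbids this.

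The failure needs both the dimension and the shape of the cells. In the plane, a suitable triangulation always exists (Theorem~\ref{th:plane}). In every dimension, convex polytopes with constant inputs always suffice, provided that they need not meet face to face (Theorem~\ref{th:poly}). Thus, although every polytope can be triangulated, restricting robust synthesis to simplices is a loss of generality exactly when $n\ge 3$. The two positive results are existence theorems, and we do not bound the number of cells.

Section 2 defines the controllers that we study. Section 3 treats polytopes. Section 4 treats triangles and then derives the obstruction for simplices. Section 5 presents the counterexample. Sections~\ref{sec:obs} and~\ref{sec:ex} can be read directly after Section 2.

\section{Problem Formulation}

We study systems of the form
$$
\Sigma:\quad \dot{\bf x}(t)=f({\bf x}(t))+g({\bf x}(t)){\bf u}(t)+{\bf w}(t),\qquad {\bf u}(t)\in U,\ {\bf w}(t)\in W,
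$$
where $f$ and $g$ are bounded and Lipschitz on $\R^n$, the set $U$ is the convex hull of finitely many points, and $W$ is non-empty, compact and convex. We write $F(x,u)=f(x)+g(x)u+W$. By a polytope of $\R^n$ we mean a compact convex one with non-empty interior. The state domain $X$ and the target $X_T\subseteq X$ are finite unions of polytopes. The set of initial states $X_I\subseteq X$ is compact and non-empty.

A \emph{strategy} maps measurable disturbances to measurable inputs, in such a way that the input up to any time depends only on the disturbance up to that time. We denote by $\B(x,r)$ the closed Euclidean ball and by $\B$ the unit ball.

\begin{definition}\label{def:win}
Given $\varepsilon>0$ and $\tau\ge0$, let $K_\tau$ be the set of initial states from which some strategy achieves the following. For every disturbance with values in $W+\varepsilon\B$, there is $t\le\tau$ such that
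$$
\B({\bf x}(t),\varepsilon)\subseteq X_T\quad\text{and}\quad \B({\bf x}(s),\varepsilon)\subseteq X\ \text{ for all } s\in[0,t].
$$
The reach-avoid problem $(\Sigma,X,X_I,X_T)$ is \emph{robustly winnable} if $X_I\subseteq K_\tau$ for some $\varepsilon$ and $\tau$.
\end{definition}

\begin{definition}\label{def:cell}
Let $C_1,\dots,C_P\subseteq X$ be polytopes with disjoint interiors, called cells, and let $h_p:C_p\to U$ be continuous maps. Put $E_p=X_T\cup C_1\cup\dots\cup C_p$. These data form a \emph{cell controller} if:
\begin{itemize}
\item[(B)] whenever $x\notin E_{p-1}$ lies on a facet of $C_p$ with outward unit normal $m$, we have $m\cdot v\le0$ for all $v\in F(x,h_p(x))$;
\item[(E)] $0\notin F(x,h_p(x))$ for all $x\in C_p$;
\item[(I)] $X_I\subseteq E_P$.
\end{itemize}
The controller is \emph{simplicial} if all cells are simplices. It is \emph{$\gamma$-strict}, where $\gamma>0$, if each $h_p$ is constant, (B) holds with $m\cdot v\le-\gamma$, and there are unit vectors $\xi_p$ with $\xi_p\cdot v\ge\gamma$ for all $x\in C_p$ and $v\in F(x,h_p)$.
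\end{definition}

The cells may overlap the target and need not meet face to face. Conditions (B), (E) and (I) are deliberately weak, since our negative result excludes them. Our positive results produce strict controllers.

We recall the reachability algorithm of~\cite[Algorithm 5.4]{GM}. It takes a triangulation of $X$ containing a triangulation of $X_T$. On each simplex it uses a hybridization, that is, an affine model with $F(x,u)\subseteq A_px+B_pu+a_p+W_p$. It starts by accepting the target simplices. It then accepts a simplex whenever some affine feedback makes all trajectories of the model leave that simplex in finite time, and blocks every facet not shared with an accepted simplex. Here a facet is blocked if no velocity of the model points strictly outward on it. The algorithm \emph{succeeds} if the accepted simplices cover $X_I$.

\begin{proposition}\label{pro:basic}
If the algorithm succeeds, then a simplicial cell controller exists. If a strict cell controller exists, then it steers every state of $X_I$ to $X_T$ within $X$, in bounded time and with at most $P$ switches, for every disturbance in $W$.
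\end{proposition}

\begin{proof}
For the first claim, list the simplices outside the target in order of acceptance. Each facet of $C_p$ is blocked or contained in $E_{p-1}$, which gives (B). If (E) failed, the model would have a constant trajectory.

For the second claim, apply $h_p$ from a point of $C_p\setminus E_{p-1}$. At every such point, the velocities point strictly inward across all facets containing it. Hence the state remains in $C_p$ until it meets the closed set $E_{p-1}$. This takes a time at most $\operatorname{diam}(C_p)/\gamma$. The state is then in the target or in an earlier cell, and we repeat.
\end{proof}

The question of completeness can now be stated as follows.

\begin{problem}\label{prob:main}
Does every robustly winnable problem admit a strict cell controller? Does it admit a simplicial cell controller?
\end{problem}

\subsubsection*{Notations}
Norms are Euclidean, or induced by the Euclidean norm. The Hessian of $\varphi$ is $\nabla^2\varphi$. The \emph{chambers} of a finite family of hyperplanes are the closures of the components of its complement. A \emph{piece at $x$} of a continuous piecewise affine function is an affine function that coincides with it on some polytope containing $x$.

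\section{Robust Controllers on Polytopes}

\subsection{Covering by caps}

We first turn a winning strategy into an ordered family of small spherical caps. The argument combines the extremal aiming of Krasovskii and Subbotin~\cite{KS88} with the ordered patches of Ancona and Bressan~\cite{AB99}.

\begin{proposition}\label{pro:caps}
Assume that the problem is robustly winnable. There exist $r,\gamma>0$ such that, for every $\delta\in(0,r/6)$, there are balls $\B_k=\B(c_k,r)$, unit vectors $\nu_k$ and inputs $u_k\in U$, $k=1,\dots,N$, with the following properties. Put $p_k=c_k+r\nu_k$ and $V_k=\inte X_T\cup\inte\B_1\cup\dots\cup\inte\B_k$. Then:
\begin{itemize}
\item[(a)] $X_I\subseteq V_N$;
\item[(b)] $\B_k\setminus V_{k-1}\subseteq\inte\B(p_k,\delta)$;
\item[(c)] $\B(p_k,3\delta)\subseteq X$, and $\nu_k\cdot v\le-2\gamma$ for all $x\in\B(p_k,3\delta)$ and $v\in F(x,u_k)$.
\end{itemize}
\end{proposition}

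\begin{proof}
Take $\varepsilon$ and $\tau$ from Definition~\ref{def:win}. Let $M$ bound the speeds under disturbances in $W+\varepsilon\B$, and let $L$ be a Lipschitz constant of $f+gu$ for all $u\in U$. Put $\gamma=\varepsilon/4$ and choose $0<r\le\varepsilon/8$ with $4rL\le\varepsilon/2$.

Play a winning strategy from a point of $K_{t+s}$ during a time $s$. Either the state meets $K_0$, or it ends in $K_t$, since the remainder of the strategy wins from there. In particular, every point of $K_{t+s}$ is within distance $Ms$ of $K_t$.

Let $d_t=\dist(\cdot,K_t)$. Consider $x\notin\inte X_T$ with $0<d_t(x)\le3r$. Let $c$ be a point of the closure of $K_t$ nearest to $x$, and let $\nu=(x-c)/\|x-c\|$. We claim that
\begin{equation}\label{eq:aim}
\exists u\in U,\ \forall v\in F(c,u),\quad \nu\cdot v\le-\varepsilon.
\end{equation}
Otherwise, let $w^*$ maximize $\nu\cdot w$ over $W+\varepsilon\B$. Then $\nu\cdot(f(c)+g(c)u+w^*)>0$ for all $u\in U$. By compactness, under the constant disturbance $w^*$, the distance to $x$ decreases at a rate bounded away from zero in a neighborhood of $c$, whatever the input. We can take this neighborhood disjoint from $K_0$, because $\dist(c,K_0)\ge\varepsilon-3r$. Start from points of $K_t$ tending to $c$, and play their strategies against $w^*$ for a fixed short time. We obtain points of $K_t$ at distance less than $d_t(x)$ from $x$. This contradiction proves \eqref{eq:aim}.

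Fix a small $\eta\in(0,r/2)$. Suppose that balls have been chosen with $\{d_t\le2r\}\subseteq V_k$, which is the case for $t=0$ and $k=0$. For each $x$ in the compact set $\{d_t\le2r+\eta\}\setminus V_k$, take $c$, $\nu$ and $u$ as above. The ball $\B'$ with center $c+(r+2\eta)\nu$ and radius $r$ contains $x$ in its interior. Put $p=c+(2r+2\eta)\nu$.

We have $\B(c,2r)\subseteq V_k$. For $\eta=0$, the ball $\B'$ would be internally tangent to $\B(c,2r)$ at $p$. Hence $\B'\setminus\B(c,2r)\subseteq\inte\B(p,\delta)$ when $\eta$ is small in terms of $r$ and $\delta$ only. This gives (b). Property (c) follows from \eqref{eq:aim} and $\B(p,3\delta)\subseteq\B(c,4r)\subseteq X$.

After appending finitely many of these balls, we have covered $\{d_t\le2r+\eta\}$, which contains $\{d_{t+\eta/M}\le2r\}$. Finitely many repetitions cover $K_\tau$, which gives (a).
\end{proof}

Fix $\theta\in(0,1/2)$ with $\theta M\le\gamma$. This number does not depend on $\delta$. Given a unit vector $\nu$, a unit vector $m$ is \emph{$\nu$-admissible} if $\|m-\nu\|<\theta$. A hyperplane is $\nu$-admissible if one of its unit normals is. By (c), for every $\nu_k$-admissible $m$,
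\begin{equation}\label{eq:adm}
\forall x\in\B(p_k,3\delta),\ \forall v\in F(x,u_k),\quad m\cdot v\le-\gamma .
\end{equation}

The sets $\B_k\setminus V_{k-1}$ are not convex, and we may cut them only along $\nu_k$-admissible hyperplanes. Across another hyperplane the disturbance may be able to push the state both ways, and then neither side can precede the other. The next lemma provides the cuts that we need.

\subsection{Approximations with admissible creases}

We say that a continuous piecewise affine function $A$ \emph{$\eta$-approximates} $\varphi$ on $D$ if $|A(x)-\varphi(x)|\le\eta$ and $\|\nabla\alpha-\nabla\varphi(x)\|\le\eta$ for all $x\in D$ and all pieces $\alpha$ of $A$ at $x$. It has \emph{$\nu$-admissible creases} on $D$ if there are finitely many $\nu$-admissible hyperplanes such that $A$ is affine on each convex subset of $D$ that misses them.

\begin{lemma}\label{lem:approx}
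There are $\beta,\kappa>0$, depending only on $n$ and $\theta$, such that the following holds for every unit vector $\nu$, every ball $D=\B(p,2\delta)$ and every $\eta>0$.
\begin{itemize}
\item[(i)] The function $\|x\|^2$ has an $\eta$-approximation on $D$ with $\nu$-admissible creases.
\item[(ii)] If $\varphi$ is $\mathcal C^2$ and $\|\nabla^2\varphi-2(I+\beta\nu\nu^\top)\|\le\kappa$ on $\B(p,3\delta)$, then $\varphi$ has a convex $\eta$-approximation on $D$ with $\nu$-admissible creases.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrices $mm^\top$ with $m$ admissible span the symmetric matrices, because a quadratic form vanishing on an open cone is zero. So $\|x\|^2$ is a finite linear combination of functions $(m\cdot x)^2$ with $m$ admissible. Replace the square in each term by its piecewise linear interpolant on a fine grid of $\R$.

(ii) Choose a rotated copy $\mathcal L$ of $\Z^n$ in which no non-zero vector of length at most $2\sqrt n$ is orthogonal to $\nu$. These finitely many vectors $e$ satisfy $|\nu\cdot e|\ge\kappa\|e\|$ for some $\kappa\in(0,1]$. By rotating $\mathcal L$ together with $\nu$, we can take $\kappa$ to depend only on $n$.

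Let $H=I+\beta\nu\nu^\top$ and $\psi(z)=\varphi(H^{-1/2}z)$. Then $\|\nabla^2\psi-2I\|\le\kappa$ on the ellipsoid $H^{1/2}\B(p,3\delta)$. For small $a>0$, take the maximum of the tangent affine functions of $\psi$ at the points of $a\mathcal L$ in this ellipsoid. Let $A$ be this convex function, written in the variable $x=H^{-1/2}z$.

The tangent function at $z_0$ lies below $\psi(z)$ by an amount between $\frac12\|z-z_0\|^2$ and $\frac32\|z-z_0\|^2$. Every $z\in H^{1/2}D$ is within $a\sqrt n/2$ of one of the chosen points. So the maximum at $z$ is attained only by points $z_0$ within $a\sqrt n$ of $z$. It follows that $A$ is an $\eta$-approximation when $a$ is small.

If two points attain the maximum at $z$, they differ by $ae$ with $e\in\mathcal L$ and $\|e\|\le2\sqrt n$. The gradients of $\psi$ at these points differ by $a(2e+e')$ with $\|e'\|\le\kappa\|e\|$. This vector has norm at most $3a\|e\|$, and its component along $\nu$ has size at least $a\kappa\|e\|$. Returning to the variable $x$ multiplies this component by $\sqrt{1+\beta}$ and leaves the orthogonal component unchanged. For $\beta$ large in terms of $\kappa$ and $\theta$, the hyperplane where the two tangent functions agree is therefore admissible.
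\end{proof}

\subsection{Controller synthesis}

\begin{theorem}\label{th:poly}
In every dimension, a robustly winnable problem admits a strict cell controller. Moreover, for some fixed $\gamma>0$, there are $\gamma$-strict cell controllers with arbitrarily small cells.
\end{theorem}

\begin{proof}
We attach a piecewise affine function $G_k$ to each cap, and use the input $u_k$ where $G_k$ is the largest. All these functions contain an approximation of $\|x\|^2$. This common term hardly affects their comparison, but it will make the cells convex.

\smallskip
\emph{Step 1: constants.} Take $\beta$ and $\kappa$ from Lemma~\ref{lem:approx}, and apply Proposition~\ref{pro:caps} with a small $\delta$. Let $t_k(x)=r-\|x-c_k\|$. On $\B(p_k,3\delta)$ we have $|t_k|\le3\delta$, $\nabla t_k=-\nu_k+O(\delta/r)$ and $\|\nabla^2t_k\|\le2/r$. We take $\delta$ so small that, on this ball, $\|\nabla t_k+\nu_k\|\le\theta/10$ and the function $\|x\|^2+\beta(t_k+\sigma)^2$ satisfies the hypothesis of Lemma~\ref{lem:approx}(ii), with $\nu=\nu_k$, for all $\sigma\in[0,\delta]$.

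Let $D_{N+1}$ be a ball containing $X$ in its interior. Let $\Omega$ be the set of its points at distance at most $\sigma_0$ from $\R^n\setminus X_T$. By (a), (b) and compactness, we can choose $\sigma_0\in(0,\delta)$ such that, for $x\in\Omega$:
\begin{equation}\label{eq:deep}
\begin{aligned}
t_k(x)\ge-\sigma_0\text{ and }\|x-p_k\|\ge\delta\ &\Longrightarrow\ t_j(x)\ge\sigma_0\text{ for some }j<k,\\
x\in X_I\ &\Longrightarrow\ t_j(x)\ge\sigma_0\text{ for some }j\le N.
\end{aligned}
\end{equation}
By the first implication, the least $j$ with $t_j(x)\ge\sigma_0$ satisfies $\|x-p_j\|<\delta$. Put $\sigma_k=(\theta/100)^k\sigma_0$ for $k\le N$, and $\sigma_{N+1}=0$. Finally, let $\eta>0$ be sufficiently small compared with both $\beta\sigma_N^2$ and $\theta\beta\sigma_N$.

\smallskip
\emph{Step 2: the functions.} For $k\le N$, Lemma~\ref{lem:approx} gives $\eta$-approximations on $\B(p_k,2\delta)$ with $\nu_k$-admissible creases,
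$$
A_k\ \text{ of }\ \|x\|^2+\beta\big((t_k+\sigma_k)^2-\sigma_k^2\big),\qquad
A_k'\ \text{ of }\ \|x\|^2+3\beta\sigma_k^2,
$$
where $A_k$ is convex. Define $G_k=\min(A_k,A'_k)$ on
$$
D_k=\{x\in\B(p_k,2\delta)\mid t_k(x)\ge-\sigma_k\},
$$
and $G_k=-\infty$ elsewhere. Let $G_{N+1}$ be an $\eta$-approximation of $\|x\|^2$ on $D_{N+1}$. An index is \emph{active} at $x\in\Omega$ if it attains $\max_{k\le N+1}G_k(x)$. We record four facts.

(F1) \emph{If $j<k$, then $G_k<A'_j$ on $D_j$, and $G_k<G_j$ at the points of $D_j$ where $t_j\ge\sigma_0$.} Indeed $G_k\le\|x\|^2+3\beta\sigma_k^2+\eta$, while in both cases the other side is at least $\|x\|^2+3\beta\sigma_j^2-\eta$.

(F2) \emph{If $k\le N$ is active at $x$, then $t_k(x)\ge-\sigma_k/2$ and $\B(x,\sigma_N/2)\subseteq D_k$.} The inequality follows from $G_k(x)\ge G_{N+1}(x)$. Also $\|x-p_k\|<\delta$, since otherwise \eqref{eq:deep} and (F1) would give $j<k$ with $G_j(x)>G_k(x)$. The inclusion follows.

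(F3) \emph{For $k\le N$, the function $G_k$ has $\nu_k$-admissible creases on $D_k$.} Only the set $A_k=A'_k$ needs attention. There $t_k+\sigma_k\ge\sigma_k$, and the gradients of pieces of $A_k$ and $A_k'$ differ by $2\beta(t_k+\sigma_k)\nabla t_k$, up to an error $2\eta$.

(F4) \emph{Let $k<l$ be both active at $x$, and let $\alpha$ and $\alpha'$ be pieces of $G_k$ and $G_l$ at $x$. Then $\nabla\alpha'-\nabla\alpha$ is a positive multiple of a $\nu_k$-admissible vector.} By (F1), $\alpha$ is a piece of $A_k$. So $\nabla\alpha-2x$ is within $\eta$ of $c\nabla t_k(x)$, where $c=2\beta(t_k(x)+\sigma_k)\ge\beta\sigma_k$ by (F2). On the other hand $\|\nabla\alpha'-2x\|\le6\beta\sigma_l+\eta$, because $A_l(x)\le A_l'(x)$ forces $t_l(x)+\sigma_l\le3\sigma_l$. Hence $\nabla\alpha'-\nabla\alpha$ is within $c\theta/4$ of $c\nu_k$.

\smallskip
\emph{Step 3: the cells.} For $k\le N$, let $\mathcal H_k$ consist of the crease hyperplanes from (F3) and all the hyperplanes $\{\alpha=\alpha'\}$ that occur in (F4) with smaller index $k$. Add finitely many $\nu_k$-admissible hyperplanes, in $n$ independent directions, so that all chambers meeting $D_k$ have diameter less than $\sigma_N/2$. Every member of $\mathcal H_k$ is $\nu_k$-admissible.

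Consider a chamber $Q$ of $\mathcal H_k$ whose interior contains a point $x\notin X_T$ at which $k$ is the only active index. Then $Q\subseteq\Omega$. By (F2), every index that is active somewhere on $Q$ belongs to $J=\{j\mid Q\subseteq D_j\}$. We define a cell of index $k$, with input $u_k$, by
$$
C=\{y\in Q\mid G_k(y)\ge G_j(y)\text{ for all }j\in J\text{ with }j<k\}.
$$
By (F1), we may replace $G_j$ by the convex function $A_j$ in these inequalities. Since $G_k$ is affine on $Q$ and the inequalities are strict at $x$, the set $C$ is a polytope, and the inequalities are strict throughout its interior.

We claim that on $C\cap\inte Q$ the index $k$ is active and no larger index is. The subset of $C\cap\inte Q$ where $G_k>G_l$ for all $l\in J$ with $l>k$ is relatively open and contains $x$. It is also relatively closed. Indeed, $k$ is active at a limit point, and a tie with $l>k$ would put that point on a member of $\mathcal H_k$. The claim follows by connectedness. Thus $k$ is active on all of $C$, and is the only active index in $\inte C$. In particular, distinct cells have disjoint interiors.

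Call a point of $D_{N+1}\setminus X_T$ \emph{generic} if it lies on no member of any $\mathcal H_k$. A generic point has exactly one active index $k$. If $k\le N$, the point lies in a cell of index $k$. By \eqref{eq:deep} and (F1), the index $N+1$ is not active near any point of $X_I\setminus X_T$. As the cells are closed, (I) follows.

\smallskip
\emph{Step 4: the order.} Order the cells by their index. Within index $k$, order them by the number of members of $\mathcal H_k$ that have the chamber on their positive side, which is the side into which $\nu_k$ points. Break ties arbitrarily.

Let $C\subseteq Q$ be a cell of index $k$, and let $E$ be the union of $X_T$ and the earlier cells. Let $\Phi\not\subseteq E$ be a facet of $C$ with outward unit normal $m$. We show that $m$ is $\nu_k$-admissible. Since $E$ is closed, we can choose $y\notin E$ in the relative interior of $\Phi$, lying on no member of any $\mathcal H_j$ except possibly the hyperplane of $\Phi$.

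Suppose that $y\in\inte Q$. No index larger than $k$ is active near $y$. For small $s>0$, the point $y+sm$ is generic and lies in $Q\setminus C$, so its active index is smaller than $k$. It therefore belongs to $E$. Letting $s\to0$ gives $y\in E$, a contradiction.

Hence the hyperplane of $\Phi$ belongs to $\mathcal H_k$, and $m$ or $-m$ is admissible. Suppose that $-m$ is. For small $s>0$, the point $y-s\nu_k$ is generic and lies in the adjacent chamber of $\mathcal H_k$, whose count is one less than that of $Q$. At this point $G_k>G_l$ for all $l>k$. This follows from (F4) if $l$ is active at $y$, and from the upper semicontinuity of $G_l$ otherwise. So $y-s\nu_k$ lies in an earlier cell, and again $y\in E$, a contradiction.

Thus $m$ is admissible, and \eqref{eq:adm} gives (B) with margin $\gamma$. We take $\xi=-\nu_k$ on the cells of index $k$. These cells lie in $\B(p_k,2\delta)\subseteq X$, and $\delta$ is arbitrarily small.
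\end{proof}

\section{Robust Controllers on Simplices}

\subsection{Planar systems}

A \emph{region} is a finite union of polytopes of $\R^2$. Given $\lambda>0$, we call a segment \emph{flat} if its slope has absolute value less than $\lambda$.

\begin{lemma}\label{lem:plane}
Let the boundary of a region $R$ be divided into segments that meet only at endpoints. Let some of the flat ones be declared frozen. Then $R$ has a triangulation in which all these endpoints are vertices, each frozen segment is an edge, and every edge not contained in $\partial R$ is flat.
\end{lemma}

\begin{proof}
On each frozen segment, erect a thin isosceles triangle inside $R$, which we call a cushion. Take the cushions so thin that their sides are flat, that each meets $\partial R$ only along its base, and that they meet one another only at endpoints of bases. Let $R'$ be the closure of the rest of $R$.

Draw horizontal lines through all the endpoints and apexes. They cut $R'$ into trapezoids and triangles whose lateral sides lie in $\partial R'$. Mark the corners of all these pieces. A marked point may lie inside a horizontal side of a piece, but not inside a lateral side. Cut each triangular piece horizontally at mid-height, and keep its tip as a triangle of the triangulation.

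Only trapezoids with two horizontal sides of positive length remain. Cut each into $q\ge2$ horizontal strips of equal height. Each strip has a horizontal side with no marked point inside it. Triangulate the strip by joining one endpoint of this side to the corners and marked points of the opposite side. As $q\to\infty$, the heights of the new interior edges tend to zero and their widths stay bounded away from zero. So they are flat for large $q$. New vertices have appeared only inside lateral sides, and we have a triangulation of $R'$.

It remains to treat a cushion with base $ab$ and apex $c$, whose sides $ac$ and $cb$ may carry new vertices. Join the new vertices on $ac$ to $b$. Then join the one nearest to $c$, or $a$ if there is none, to the new vertices on $cb$. The direction of each added edge is a non-negative combination of $c-a$ and $b-c$, so these edges are flat. The base is not subdivided.
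\end{proof}

We also use a theorem of Guibas and Yao~\cite{GY80}: finitely many convex polygons with disjoint interiors can be ordered so that, whenever a vertical line meets the interiors of two of them, the lower one comes first.

\begin{theorem}\label{th:plane}
Let $n=2$ and assume that the problem is robustly winnable. Then there is a triangulation of $X$, containing a triangulation of $X_T$, some of whose triangles form a strict simplicial cell controller. It can be chosen so that the reachability algorithm of~\cite{GM} succeeds on it, with the hybridization obtained by interpolation.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pro:caps} with $\delta$ small compared with $\theta r$. Circumscribe a regular polygon $P_k$ about each $\B_k$. If it has enough sides, then by (b) and compactness $P_k\setminus V_{k-1}\subseteq\B(p_k,2\delta)$, and every side of $P_k$ meeting this ball has a $\nu_k$-admissible outward normal.

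Let $R_0=X_T$. For $1\le k\le N$, let $R_k$ be the closure of $P_k\setminus(X_T\cup P_1\cup\dots\cup P_{k-1})$, so that $R_k\subseteq\B(p_k,2\delta)\subseteq X$. Let $R_{N+1}$ be the closure of the rest of $X$. These regions have disjoint interiors, and $R_0,\dots,R_N$ cover $X_I$. Divide all their boundaries into segments meeting only at endpoints, each of which has a single region, or the exterior of $X$, on either side.

For $1\le k\le N$, call a segment of $\partial R_k$ \emph{exposed} if the other side is a region of larger index or the exterior of $X$. An exposed segment lies on $\partial P_k$, so its outward normal is $\nu_k$-admissible.

We triangulate the regions in decreasing order of index. For $R_{N+1}$, use any triangulation having the given segments as edges. For $R_k$ with $1\le k\le N$, take $\nu_k$ as the upward vertical, and choose $\lambda$ so that flat segments are those on $\nu_k$-admissible lines. Freeze the exposed segments, with the subdivision that they have already received, and apply Lemma~\ref{lem:plane}. New boundary vertices appear only on segments shared with regions of smaller index. Finally, triangulate $R_0$ without adding boundary vertices, as is always possible in the plane. The result is a triangulation of $X$.

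Give the input $u_k$ to the triangles of $R_k$, for $1\le k\le N$. Order them by $k$, and within $R_k$ by the theorem of Guibas and Yao. An edge of a triangle of $R_k$ is then of one of two kinds. Either it is shared with a triangle of a region of smaller index or with a lower triangle of $R_k$, and that triangle is earlier or lies in the target. Or it is exposed or shared with a higher triangle of $R_k$, and its outward normal is $\nu_k$-admissible. By \eqref{eq:adm}, edges of the second kind are blocked with margin $\gamma$ along their whole length. With $\xi=-\nu_k$, the controller is $\gamma$-strict.

Its triangles have diameter at most $4\delta$. On each of them, interpolate $f$ at the vertices, average $g$ over the vertices, and add to $W$ the smallest box containing the error, as in~\cite[Section 3]{GM}. Since $f$ and $g$ are Lipschitz, the velocities of this model are within $O(\delta)$ of $F(x,u)$, whatever the shape of the triangle. As $\gamma$ does not depend on $\delta$, our inequalities hold for the model with margin $\gamma/2$ when $\delta$ is small. The three edges of a triangle cannot all be of the second kind. By induction along our order, the algorithm therefore accepts every triangle of the controller.
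\end{proof}

\subsection{An obstruction}\label{sec:obs}

We now fix new notation. Let $\nu_l$, $l\in\Lambda$, be $n+1$ distinct unit vectors of $\R^n$. We call the elements of $\Lambda$ \emph{colors}. Let $\delta>0$ be less than half the distance between any two of these vectors. For $\rho>0$, put
$$
U_\rho=-(1+\rho)\conv\{\nu_l\mid l\in\Lambda\}.
$$
Let $T\supseteq X_T$ be a closed set, and assume that
\begin{equation}\label{eq:H}
(1-\rho)\B\subseteq W,\qquad \dist\big(f(x)+g(x)u,\,U_\rho\big)\le\rho\quad\text{for all }x\in X\setminus T,\ u\in U.
\end{equation}
The only unit vectors in $\conv\{\nu_l\}$ are the $\nu_l$. Hence we can take $\rho$ so small, in terms of $\delta$ and the $\nu_l$ only, that $6\rho+4\rho^2\le\delta^2/4$ and
\begin{equation}\label{eq:rho}
\|v\|\ge1-\rho\ \text{ and }\ \dist(v,U_\rho)\le\rho\quad\Longrightarrow\quad\|v+\nu_l\|\le\delta/2\ \text{ for some }l.
\end{equation}

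Consider a cell controller. For $x\in C_p\setminus T$, let $v=f(x)+g(x)h_p(x)$. By (E) we have $-v\notin W$, so $\|v\|>1-\rho$. The index $l$ given by \eqref{eq:rho} is unique, and we call it the \emph{color of $C_p$ at $x$}. Since $h_p$ is continuous, it is locally constant on $C_p\setminus T$. Let $Z_l\subseteq X\setminus T$ be the set of points at which some cell has color $l$. This set is relatively closed in $\R^n\setminus T$.

A point is \emph{regular} if it is outside $T$ and outside all faces of dimension at most $n-2$ of the cells.

\begin{lemma}\label{lem:facet}
Let $y$ be a regular point on a facet of $C_p$ with outward unit normal $m$.
\begin{itemize}
\item[(i)] If $y$ is in no earlier cell, then $\|m-\nu_l\|\le\delta$, where $l$ is the color of $C_p$ at $y$.
\item[(ii)] If $y$ is in an earlier cell $C_q$, then $\|m+\nu_j\|\le\delta$, where $j$ is the color of $C_q$ at $y$.
\end{itemize}
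\end{lemma}

\begin{proof}
(i) Let $v=f(y)+g(y)h_p(y)$. By (B) and \eqref{eq:H}, we have $m\cdot v\le-(1-\rho)$ and $\|v\|\le1+2\rho$. So $\|m+v\|^2\le6\rho+4\rho^2\le\delta^2/4$, and we conclude by \eqref{eq:rho}.

(ii) Near $y$, the cells $C_p$ and $C_q$ coincide with half-spaces having disjoint interiors. So $C_q$ has outward normal $-m$ at $y$, and no third cell contains $y$. Apply (i) to $C_q$.
\end{proof}

We introduce the open cones
\begin{align*}
\Gamma&=\{e\mid \nu_j\cdot e>\delta\|e\|\text{ for all }j\},\\
\Gamma_l&=\{d\mid \nu_l\cdot d<-\delta\|d\|,\ \ \nu_j\cdot d>\delta\|d\|\text{ for all }j\ne l\}.
\end{align*}
The color $l$ propagates in the directions of $\Gamma_l$.

\begin{proposition}\label{pro:ray}
If $x\in Z_l$, $d\in\Gamma_l$ and the segment $[x,x+d]$ misses $T$, then $x+d\in Z_l$. In particular, $x+d\in X$.
\end{proposition}

\begin{proof}
Take a cell with color $l$ at $x$. Choose $x'$ in its interior, arbitrarily close to $x$, such that all points of $[x',x'+d]$ are regular. This only excludes finitely many hyperplanes near $x$. Follow the segment from $x'$. The color does not change while we remain in one cell.

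Suppose that we leave a cell of color $l$ through a facet with outward normal $m$, so that $m\cdot d>0$. Case (i) of Lemma~\ref{lem:facet} would give $m\cdot d\le\nu_l\cdot d+\delta\|d\|<0$. So we are in case (ii), and we enter the interior of an earlier cell, of some color $j$. If $j\ne l$, then $m\cdot d\le-\nu_j\cdot d+\delta\|d\|<0$. Hence $j=l$. After finitely many steps we obtain $x'+d\in Z_l$, and we let $x'$ tend to $x$.
\end{proof}

The next statement is the only place where the shape of the cells matters.

\begin{proposition}\label{pro:local}
Assume that the controller is simplicial and that all the cones $\Gamma_l$ are non-empty. Let $x$ be an interior point of the union of the cells. Suppose that, for some $e\in\Gamma$, the segment $[x,x+e]$ misses $T$ and $x+e\notin X$. Then $x\notin\bigcap_{l\in\Lambda}Z_l$.
\end{proposition}

\begin{proof}
Suppose that $x$ belongs to every $Z_l$. Let $S$ be the last cell containing $x$. A neighborhood of $x$ is covered by the cells that contain $x$. So on each facet of $S$ through $x$, the regular points close to $x$ lie in earlier cells. By Lemma~\ref{lem:facet}(ii), the inward normal of each such facet is within $\delta$ of one of the $\nu_j$. Let $J$ be the set of these colors $j$, one for each facet through $x$.

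Let $l\notin J$ and $d\in\Gamma_l$. Then $d$ has a positive scalar product with all the inward normals of $S$ at $x$. So $x+sd\in\inte S$ for small $s>0$. This point belongs to no other cell, and it belongs to $Z_l$ by Proposition~\ref{pro:ray}. Hence $S$ has color $l$ at $x$.

It follows that at most one of the $n+1$ colors is missing from $J$. At most $n$ facets of a simplex pass through a point. Therefore $x$ is a vertex of $S$, exactly one color $l$ is missing from $J$, and it is the color of $S$ at $x$.

Let $m$ be the outward normal of the only remaining facet of $S$, the one opposite to $x$. Take $d\in\Gamma_l$. Both $d$ and $e$ point from $x$ into the interior of $S$, so
$$
m\cdot d>0\quad\text{and}\quad m\cdot e>0.
$$
Since $x+e\notin X$, the segment $[x,x+e]$ leaves $S$ through this facet. It misses $T$, so $S$ has color $l$ at the exit point, and also at the nearby regular points of the facet. Apply Lemma~\ref{lem:facet} at one of them. Case (i) gives $m\cdot d<0$ and case (ii) gives $m\cdot e<0$. Both are impossible.
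\end{proof}

\section{Example}\label{sec:ex}

We now build a problem in which all the colors must meet. Let $n\ge3$ and $\Lambda=\{1,\dots,n-1,+,-\}$. The index $i$ always ranges over $1,\dots,n-1$. Define
$$
y_i(x)=x_i,\qquad y_\pm(x)=\frac{x_1+\dots+x_{n-1}}{n-1}\pm x_n,\qquad \mu(x)=\min_i x_i,
$$
and let $\nu_l=\nabla y_l/\|\nabla y_l\|$. The system is
\begin{equation}\label{eq:ex}
\dot{\bf x}(t)={\bf u}(t)+{\bf w}(t),\qquad {\bf u}(t)\in U_\rho,\quad\|{\bf w}(t)\|\le1 .
\end{equation}
The state domain is a cube from which one convex obstacle is removed:
$$
X=[-R,R]^n\setminus O,\qquad O=\{\mu>1,\ y_+>3,\ y_->3\}.
$$
The target is $X_T=X\cap T$, where
$$
T=\{\mu\le-8n\}\ \cup\ \{\mu\ge-1,\ 13\le|x_n|\le15\}.
$$
Let ${\bf e}_1,\dots,{\bf e}_n$ be the standard basis and ${\bf a}=(1,\dots,1,0)$. The initial set $X_I$ is the simplex with vertices
$$
v_i=2{\bf a}-8n\,{\bf e}_i,\qquad v_+=2{\bf a}-12\,{\bf e}_n,\qquad v_-=2{\bf a}+12\,{\bf e}_n .
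$$

\begin{theorem}\label{th:main}
Let $n\ge3$. For every sufficiently small $\rho>0$ and every $R$ sufficiently large in terms of $n$ and $\rho$, the following holds.
\begin{itemize}
\item[(i)] The problem above is robustly winnable, with constant inputs and at most one switch.
\item[(ii)] It admits no simplicial cell controller. In particular, the reachability algorithm of~\cite{GM} fails for every triangulation and every hybridization.
\end{itemize}
Both statements remain true if $f$ and $g$ are uniformly close enough to $0$ and to the identity matrix, and $W$ is close enough to $\B$ in the Hausdorff distance.
\end{theorem}

\begin{proof}
On $X_I$ we have $2-8n\le x_i\le2$ and $|x_n|\le12$.

(i) Assume $\rho\le1/10$ and let $\varepsilon=\rho/4$. Under the input $u_l=-(1+\rho)\nu_l$ and any disturbance in $W+\varepsilon\B$, we have $\nu_l\cdot\dot{\bf x}\le-\rho/2$. This holds for \eqref{eq:ex} and for its small perturbations. As $1\le\|\nabla y_l\|\le2$, the form $y_l$ then decreases at rate at least $\rho/2$.

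Given an initial state in $X_I$, choose a sign for which $y_\pm\le2$. In a first phase, apply $u_\pm$ as long as $\mu>-1/2$ and $|x_n|<14$. During this phase $-15\le y_\pm\le2$. So it lasts at most $34/\rho$, and the $\varepsilon$-ball around the state misses $O$. If the phase ends with $|x_n|=14$, this ball lies in $T$.

Otherwise, the phase ends, possibly at time $0$, with $x_i\le-1/2$ for some $i$. In a second phase, apply $u_i$ until $x_i=-8n-2$. This takes at most $(16n+4)/\rho$. The $\varepsilon$-ball misses $O$ throughout, and at the end it lies in $T$. The speeds and the total time are bounded independently of $R$, so the ball stays in the cube when $R$ is large.

\smallskip
(ii) We first construct segments that start in $X_I$, miss $T$ and end outside $X$. Let $\Phi_l$ be the facet of $X_I$ opposite to $v_l$. For $x\in\Phi_l$, we want such a segment $[x,x+d]$ with
\begin{equation}\label{eq:signs}
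y_l(d)<0,\qquad y_j(d)>0\quad\text{for all }j\ne l .
\end{equation}
The convex set $Y=\{\mu>-8n,\ |x_n|<13\}$ contains $X_I$ and misses $T$. So every segment from $X_I$ to $O\cap Y$ misses $T$ and ends outside $X$. In terms of the barycentric coordinates $\lambda_l$ on $X_I$, we have
$$
x_i=2-8n\lambda_i,\qquad x_n=12(\lambda_--\lambda_+).
$$

\emph{The facet $\Phi_i$.} Here $x_i=2$. Take $d=c({\bf a}-{\bf e}_i)-\frac12{\bf e}_i$ with a large constant $c$. Since $n\ge3$, the numbers $y_\pm(d)$ tend to $+\infty$ with $c$. Hence \eqref{eq:signs} holds and $x+d\in O\cap Y$, for a value of $c$ that does not depend on $x$.

\emph{The facet $\Phi_+$, where $\mu(x)>-2$.} Then each $\lambda_i$ is less than $1/(2n)$. As $\lambda_+=0$, we get $\lambda_-\ge1/2$ and $x_n\ge6$. So $y_+(x)\ge4$ and $y_-(x)\le0$. Take $d=\frac72{\bf a}-x$. Then $x+d\in O\cap Y$, and
$$
y_+(d)\le-\tfrac12,\qquad y_-(d)\ge\tfrac72,\qquad y_i(d)\ge\tfrac32 .
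$$

\emph{The facet $\Phi_+$, where $\mu(x)\le-2$.} The vector $d_0={\bf a}-30\,{\bf e}_n$ has $y_+(d_0)=-29$, $y_-(d_0)=31$ and $y_i(d_0)=1$. Along the ray $x+td_0$, $t\ge0$, we have $\mu=\mu(x)+t>-8n$. Moreover $\mu\ge-1$ requires $t\ge1$, and then the last coordinate is at most $-18$. So the whole ray misses $T$. Take $d=td_0$, with $t$ so large that $x+d$ is outside the cube.

The facet $\Phi_-$ is treated by the symmetry $x_n\mapsto-x_n$. Finally, let $e=c\,{\bf a}$ with $c$ large. Then $y_l(e)>0$ for all $l$, and $x+e\in O\cap Y$ for every $x\in X_I$.

After normalization, all these vectors satisfy their sign conditions with a margin that depends only on $n$. We can therefore choose $\delta>0$, depending only on $n$, such that $e\in\Gamma$ and all the vectors used for $\Phi_l$ belong to $\Gamma_l$. We then take $\rho$ as small as required in Section~\ref{sec:obs}. Condition \eqref{eq:H} holds for \eqref{eq:ex} and for its small perturbations.

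Suppose that a simplicial cell controller exists. Since $X_I$ misses $T$, condition (I) shows that the closed sets $Z_l\cap X_I$ cover $X_I$. By Proposition~\ref{pro:ray} and the segments above,
$$
Z_l\cap\Phi_l=\emptyset\qquad\text{for all }l\in\Lambda .
$$
So for each $J\subseteq\Lambda$, the face of $X_I$ spanned by the $v_l$ with $l\in J$ is covered by the $Z_l$ with $l\in J$. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed subsets of a simplex with this covering property have a common point $x$. This point lies on no facet $\Phi_l$. It is thus interior to $X_I$, and hence to the union of the cells. This contradicts Proposition~\ref{pro:local}. The statement on the algorithm follows from Proposition~\ref{pro:basic}.
\end{proof}

By Theorem~\ref{th:poly}, the same problem has a strict controller on convex polytopes. Theorem~\ref{th:main} shows that its cells cannot be subdivided into the simplices of a cell controller, even if the feedbacks and the order are chosen anew.

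In the reach-and-stay problem of~\cite{GM}, the target is a single polytope which is made invariant by a continuous feedback. The obstruction also occurs in this format.

\begin{corollary}\label{cor:stay}
For every $n\ge3$, there is a robustly winnable problem with $f=0$, smooth $g$ and $W=\B$ which admits no simplicial cell controller, and in which $X_I$ is a simplex and $X_T$ is a cube made robustly invariant by an affine feedback.
\end{corollary}

\begin{proof}
Keep $X$, $X_I$ and $T$, and consider
$$
\dot{\bf x}={\bf u}+b({\bf x}){\bf u}'+{\bf w},\qquad ({\bf u},{\bf u}')\in U_\rho\times[-1,1]^n,\quad\|{\bf w}\|\le1 .
$$
Here $b$ is smooth with compact support in $T$, and $b=5$ at the points of $[-R,R]^n$ that lie in
$$
\{\mu\le-8n-1\}\ \cup\ \{\mu\ge-3/4,\ 27/2\le|x_n|\le29/2\}.
$$
Let $z=-(8n+2){\bf a}$ and $X_T=z+[-1,1]^n$. On this cube $b=5$, so the feedback $u'=z-x$, with any constant $u$, makes it robustly invariant.

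Where $b=5$, a strategy can impose any velocity of norm at most $1$. We use the two phases from the proof of Theorem~\ref{th:main}(i), with $u'=0$, and make two additions. If the first phase ends with $|x_n|=14$, we move in the direction $-{\bf a}$ until $\mu=-1/2$. This decreases $y_\pm$, and allows the second phase to start. After the second phase, we move straight to $z$ within the hyperplane $x_i=-8n-2$. So the problem is robustly winnable for large $R$.

Finally, $X_T\subseteq T$ and \eqref{eq:H} holds. The proof of Theorem~\ref{th:main}(ii) uses nothing else about the target and the dynamics.
\end{proof}

\section{Conclusion}

We have answered Problem~\ref{prob:main}. Robustly winnable problems always have strict controllers on convex polytopes. They always have simplicial ones when $n\le2$, the case $n=1$ being contained in Theorem~\ref{th:poly}. When $n\ge3$, there is an open set of systems for which no choice of triangulation and no choice of continuous local feedbacks gives a simplicial cell controller. To be complete under persistent disturbances, a method must therefore allow more general cells, or go beyond the cell-by-cell conditions of Definition~\ref{def:cell}.

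Several questions remain. Cells with $n+1$ facets do not suffice when $n\ge3$, and we do not know whether $n+2$ facets always do. We have not bounded the number of cells in terms of the margin. Finally, our counterexample uses a disturbance almost as strong as the input, and says nothing about the case $W=\{0\}$. It would be useful to know how weak the disturbance must be, relative to the input, for simplices to suffice.

\begin{thebibliography}{99}

\bibitem{AB99} F. Ancona and A. Bressan, Patchy vector fields and asymptotic stabilization, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 445--471.

\bibitem{ADG07} E. Asarin, T. Dang and A. Girard, Hybridization methods for the analysis of nonlinear systems, \emph{Acta Informatica} 43 (2007), 451--476.

\bibitem{BG14} M. E. Broucke and M. Ganness, Reach control on simplices by piecewise affine feedback, arXiv:1212.6450.

\bibitem{GM} A. Girard and S. Martin, Synthesis for constrained nonlinear systems using hybridization and robust controllers on simplices, arXiv:1103.2612.

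\bibitem{GY80} L. J. Guibas and F. F. Yao, On translating a set of rectangles, \emph{Proc. 12th ACM Symposium on Theory of Computing} (1980), 154--160.

\bibitem{HCS06} L. C. G. J. M. Habets, P. J. Collins and J. H. van Schuppen, Reachability and control synthesis for piecewise-affine hybrid systems on simplices, \emph{IEEE Trans. Automat. Control} 51 (2006), 938--948.

\bibitem{HS04} L. C. G. J. M. Habets and J. H. van Schuppen, A control problem for affine dynamical systems on a full-dimensional polytope, \emph{Automatica} 40 (2004), 21--35.

\bibitem{KB08} M. Kloetzer and C. Belta, A fully automated framework for control of linear systems from temporal logic specifications, \emph{IEEE Trans. Automat. Control} 53 (2008), 287--297.

\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.} 14 (1929), 132--137.

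\bibitem{KS88} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{LL18} Y. Li and J. Liu, Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications, arXiv:1802.09082.

\bibitem{LB09} Z. Lin and M. E. Broucke, Triangulations, subdivisions, and covers for control of affine hypersurface systems on polytopes, arXiv:0912.3951.

\bibitem{Liu18} J. Liu, Robust abstractions for control synthesis: robustness equals realizability for linear-time properties, arXiv:1803.01387.

\bibitem{Liu19} J. Liu, Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications, arXiv:1903.06368.

\bibitem{MOB16} M. Moarref, M. Ornik and M. E. Broucke, An obstruction to solvability of the reach control problem using affine feedback, \emph{Automatica} 71 (2016), 229--236.

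\bibitem{RB06} B. Roszak and M. E. Broucke, Necessary and sufficient conditions for reachability on a simplex, \emph{Automatica} 42 (2006), 1913--1918.

\end{thebibliography}

\end{document}
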